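# Exact Detection Limits for Phylogenetic Rank Correlation at Finite Sequencing Depth

Claude

*Autonomous unpublished manuscript*

## Summary

Phylogenetic association tests address hypotheses about true microbial abundances, but the power guarantees of Wang et al. (2024) concern rank correlations of observed read proportions. This paper determines how far such guarantees extend to the true abundance of a lineage. Suppose that the outcome is continuous, the rescaled abundance has a Lipschitz density, and the lineage's read count in each of $n$ samples has scale $\lambda=n^{a+o(1)}$. Without covariates and for $0<a<1$, the smallest uniformly detectable true rank correlation is $\{1+o(1)\}\kappa/\{\lambda\log(n/\lambda^{1/4})\}$. The constant $\kappa$ is explicit and is the same for the normalized coefficients $D$, $R$ and $\tau^*$. A multiscale test attains this boundary. The exact boundary of the permutation test based on $R$ has $\log(n/\lambda)$ in the denominator instead, and the tests based on $D$ and $\tau^*$ do no better. We also find the exact minimax boundary with $d$ uniformly distributed covariates, assuming $\beta$-Hölder dependence on them, a known conditional law of the outcome and $a<4\beta/(4\beta+d)$.

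*Some key words*: Binomial Mixture, Conditional Rank Correlation, Minimax Testing, Sequencing Depth, Sharp Constant.

## 1. Introduction

A microbiome study sees each microbial community through a finite number of sequencing reads. Its ability to link a lineage to a health outcome therefore depends on both the number of subjects and the number of reads. Depth matters especially for non-monotone associations, which sampling noise can average away.

Wang et al. (2024) detect such associations by computing a consistent rank correlation between the outcome and the abundance of each subtree of a phylogeny. They use Hoeffding's $D$ (Hoeffding, 1948), the coefficient $R$ of Blum et al. (1961), and $\tau^*$ (Yanagimoto, 1970; Bergsma & Dassios, 2014), together with conditional versions that adjust for covariates. For one lineage and no covariates, their test is consistent when the rank correlation of the observed proportion is much larger than $1/n$. Their hypotheses, however, concern the true composition. This leaves open how large the true rank correlation must be, and whether ranking the observed proportions is the best way to detect it.

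The closest earlier results concern mixing distributions. Tian et al. (2017), Vinayak et al. (2019) and Miao et al. (2021) obtain Wasserstein estimation rates for binomial and Poisson mixtures. For goodness-of-fit testing with $N$ trials, Kania et al. (2025) prove a Wasserstein lower bound of order $(N\log n)^{-1/2}$ when $\log n\lesssim N\lesssim n/\log n$, which their chi-squared test matches for $N$ up to about $n^{1/4}$. Fathallah (2026) treats smooth mixing densities at growing exposure, and Ali (2026) tests a latent covariance. These are results on rates or exponents, and they anticipate the order of our boundary. Butucea (2007) obtains exact testing constants in deconvolution, for a fixed noise law and a smoothness ball.

We first determine the detection boundary for the true rank correlation, including its constant and its dependence on covariates. The dependence of the outcome on the abundance is not assumed to be smooth. The amount of association that noise can hide is limited only by the positivity of the joint law and by its margins. This leads to an extremal problem of the type studied by Hörmander (1954), and one family of couplings turns out to be extremal for all three coefficients.

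We then determine how strongly sequencing can attenuate $R$, and deduce the exact boundary of the permutation test based on $R$. At depth $\lambda=n^a$, $0<a<1$, its separation can be improved by exactly the factor $(1-a/4)/(1-a)$. The parametric order $1/n$ is attainable at $\lambda\asymp n/\log n$, whereas all three rank permutation tests lose it when $\lambda=o(n)$. Proofs are in the Appendix.

## 2. Model and Rank Correlation

### 2.1. *Model and Notation*

Let $T=(V,E)$ be a rooted tree and $\boldsymbol P$ a random composition on its nodes. For an edge $e$, let $P_e$ be the total abundance in the subtree $\tau(e)$ below $e$. Each of $n$ independent subjects provides an outcome $Y$, covariates $X\in[0,1]^d$ and $N$ reads. Given $(\boldsymbol P,Y,X)$, the reads are multinomial with probabilities $\boldsymbol P$. Poisson reads are covered in §3.4. The case $d=0$ means that there are no covariates.

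Fix $e$ and let $K$ be the number of reads in $\tau(e)$. To allow rare lineages, write
$$
P_e=sU,\qquad U\in[0,1],\qquad \lambda=Ns,\qquad \hat P_e=K/N,\qquad \hat U=K/\lambda,
$$
where the known scale $s\in(0,1]$ may depend on $n$. Throughout, $\lambda=n^{a+o(1)}$ for a fixed $a>0$. Distances are in the maximum norm, and $C_0>C_1>0$ and $0<\beta\le1$ are fixed.

*Assumption* 1. The vector $X$ is uniform on $[0,1]^d$. Given $X=x$, the variable $U$ has a density $f(u\mid x)$ that is $C_1$-Lipschitz on $[0,1]^{d+1}$. This density may depend on $n$.

*Assumption* 2. Given $X$, the outcome $Y$ is uniform on $[0,1]$.

*Assumption* 3. The conditional distribution function of $(U,Y)$ satisfies
$$
|F(u,y\mid x)-F(u,y\mid x')|\le C_0\|x-x'\|^\beta .
$$

Assumption 2 is a normalization when the conditional law of the outcome is continuous and known, as in the conditional randomization framework of Candès et al. (2018). One replaces $Y$ by $F_{Y\mid X}(Y\mid X)$, which preserves conditional rank correlations and at most doubles the Hölder constant. Assumption 3 is the analogue for true abundances of condition (7) of Wang et al. (2024), and is vacuous when $d=0$. Let $\mathcal M(f)$ be the set of laws of $(\boldsymbol P,Y,X)$ that satisfy these assumptions with a given $f$.

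### 2.2. *Rank Correlation of the True Abundance*

Put $\Delta(u,y\mid x)=F(u,y\mid x)-yF(u,1\mid x)$. The global conditional rank correlations, scaled to equal one under strictly monotone dependence, are
$$
D=30\,\mathbb E\,\Delta(U,Y\mid X)^2,\qquad R=90\,\mathbb E\int_0^1\Delta(U,y\mid X)^2dy,\qquad \tau^*=\frac{3D+2R}{5}.
$$
The last identity holds for continuous margins (Yanagimoto, 1970; Drton et al., 2020). We write $\psi(P_e,Y)$ for any of the three. The observed coefficient $R(\hat P_e,Y)$ is defined in the same way with $K$ in place of $U$.

The results involve
$$
\kappa=\pi^2\,\mathbb E\{U(1-sU)f(U\mid X)^2\},\qquad L^*=\log n-\frac14\Big(1+\frac d\beta\Big)\log\lambda,\qquad \rho^*=\frac{\kappa}{\lambda L^*}.
$$
Since $f\le1+C_1$, the quantity $\kappa$ is bounded away from zero and infinity. For a uniformly distributed $P_e$ with $s=1$, it equals $\pi^2/6$.

## 3. Optimal Phylogenetic Conditional Independence Test

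### 3.1. *Lower Bound*

The following bound applies to every test, including tests that know $e$ and $f$ and use the counts on the whole tree.

**Theorem 1.** *Let $0<a<4\beta/(\beta+d)$ and $\epsilon\in(0,1)$. There is a law in $\mathcal M(f)$ with $\boldsymbol P\perp Y\mid X$ such that every test of level $\alpha$ at that law has power at most $\alpha+o(1)$ against some law in $\mathcal M(f)$ with*
$$
\min(D,R,\tau^*)\ge(1-\epsilon)\rho^* .
$$

Under the least favourable alternatives, the abundance lies near a fine grid whose offset is determined by the outcome. The spacing of the grid is just below the resolution of the experiment. When $s=1$ and $f$ is the marginal density of a Dirichlet composition, the composition can be kept exactly Dirichlet under both hypotheses.

### 3.2. *A Multiscale Test*

Divide $[0,1]^d$ into $m=\lceil(\lambda^{1/2}\log n)^{1/\beta}\rceil^d$ equal cubes $\Omega$. Let $\mathcal D_j$ consist of the intervals $[i2^{-j},(i+1)2^{-j})$, $i\ge0$. Draw independent uniform variables $Y_1',\ldots,Y_n'$. For $0\le j\le\lceil\log_2\lambda\rceil$ and $0\le j'\le\lceil\log_2n\rceil$, let $\xi_i$ be the vector with entries
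$$
1(X_i\in\Omega,\ \hat U_i\in I)\{1(Y_i\in J)-1(Y_i'\in J)\},
$$
indexed by the cubes $\Omega$ and by $I\in\mathcal D_j$, $J\in\mathcal D_{j'}$. Define
$$
W_{jj'}=\frac m{n(n-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle,\qquad v_j=\frac{(m2^{-j})^{1/2}}n,\qquad \Psi=\max_{j,j'}\frac{W_{jj'}}{v_j}.
$$
The test rejects when $\Psi>\log^2n$. It does not use $f$ and performs no deconvolution. Scanning dyadic contingency tables is an established idea (Ma & Mao, 2019). The new point is its exact optimality for an unobserved abundance.

### 3.3. *Power Analysis for the Multiscale Test*

**Theorem 2.** *Let $0<a<4\beta/(4\beta+d)$, $\epsilon>0$ and $\psi\in\{D,R,\tau^*\}$. Uniformly over $f$ and $\mathcal M(f)$, the rejection probability of the multiscale test tends to zero if $P_e\perp Y\mid X$, and tends to one if*
$$
\psi(P_e,Y)\ge(1+\epsilon)\rho^* .
$$

Thus $\rho^*$ is the exact detection boundary in this range, which is $0<a<1$ when $d=0$. Covariates affect the constant in the boundary but not its order.

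Searching a large tree has no first-order cost. For a set of edges $E'$, form $\lceil\log(n|E'|)\rceil$ disjoint subsamples of the largest possible equal size. Select an edge if its test rejects on a majority of them.

**Corollary 1.** *Suppose that $\log|E'|\le n^{o(1)}$ and that every $e\in E'$ satisfies Assumptions 1–3 with common constants and its own $s_e$ and $f_e$. Suppose also that $n^{a_1}\le\lambda_e\le n^{a_2}$, where $0<a_1\le a_2<4\beta/(4\beta+d)$. For each $\epsilon>0$, with probability tending to one, every edge with $\psi(P_e,Y)\ge(1+\epsilon)\rho_e^*$ is selected and no edge with $P_e\perp Y\mid X$ is selected.*

The next result identifies the depth at which the parametric order becomes available.

**Corollary 2.** *Let $d=0$ and $0<a\le1$. If $\lambda\gtrsim n/\log n$, then for every sequence $\rho_n\gg1/n$ some test has vanishing size and is uniformly consistent over the laws in $\mathcal M(f)$ with $\psi(P_e,Y)\ge\rho_n$. If $\lambda=o(n/\log n)$, this fails for some $\rho_n\gg1/n$.*

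### 3.4. *Practical Considerations*

The statistic $\Psi$ can be calibrated by conditional randomization. This gives finite-sample level control. It also preserves the power statement of Theorem 2 when the number of resamples diverges, because each resampled statistic is at most $\log^2n$ with probability tending to one.

When $d=0$, Theorem 2 does not require the continuous law of $Y$ to be known. Split the sample into three equal parts. Transform the outcomes by the empirical distribution function of the first part, test on the second, and take the $Y_i'$ from the third. The one change to the proof is noted in §A.5.

Wang et al. (2024) formulate their theory with independent Poisson counts, which are multinomial counts with a Poisson total. With probability tending to one, all $n$ totals lie within $N^{2/3}$ of $N$. Discarding reads at random turns a deeper multinomial sample into a shallower one. Hence Theorems 1 and 2 also hold in that model, after rarefying to $\lfloor N-N^{2/3}\rfloor$ reads for the test.

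## 4. Tests Based on the Observed Rank Correlation

### 4.1. *Attenuation by Sequencing*

The next theorem converts a condition on observed proportions into a sharp condition on true abundances.

**Theorem 3.** *For fixed $b>a>0$, with the supremum taken over $\mathcal M(f)$,*
$$
\sup\{R(P_e,Y):R(\hat P_e,Y)\le n^{-b}\}=\{1+o(1)\}\frac{\kappa}{(b-a)\lambda\log n}.
$$

For one lineage, the signal conditions in Theorems 1 and 3 of Wang et al. (2024) correspond to $b=1$ and $b=\min(1/2,\beta/d)$, respectively. Their logarithmic factors do not affect the limit, by monotonicity and continuity in $b$.

### 4.2. *Power Analysis for Rank Permutation Tests*

Let $d=0$. The sample coefficients $D_n$, $R_n$ and $\tau_n^*$ are U-statistics. Up to positive constants, their kernels are the symmetrizations of
$$
g_D(K_{1:5})g_D(Y_{1:5}),\qquad g_D(K_{1:5})g_D(Y_{1:4},Y_6),\qquad g_\tau(K_{1:4})g_\tau(Y_{1:4}),
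$$
where
$$
\begin{aligned}
g_D(z)&=\{1(z_1\le z_5)-1(z_2\le z_5)\}\{1(z_3\le z_5)-1(z_4\le z_5)\},\\
g_\tau(z)&=1(z_1,z_3<z_2,z_4)+1(z_2,z_4<z_1,z_3)-1(z_1,z_4<z_2,z_3)-1(z_2,z_3<z_1,z_4).
\end{aligned}
$$
Consider the level-$\alpha$ permutation tests of Wang et al. (2024), applied to the single lineage $e$ with a diverging number of permutations.

**Theorem 4.** *Let $d=0$, $0<a\le1$, $\lambda=o(n)$ and $\epsilon\in(0,1)$, and put $\rho^\circ=\kappa/\{\lambda\log(n/\lambda)\}$.*

*(i) There are laws in $\mathcal M(f)$ with $\min(D,R,\tau^*)\ge(1-\epsilon)\rho^\circ$ against which the power of each of the three tests tends to $\alpha$.*

*(ii) If $a<1$, the test based on $R_n$ is uniformly consistent over the laws in $\mathcal M(f)$ with $R(P_e,Y)\ge(1+\epsilon)\rho^\circ$.*

Since $\rho^\circ\gg1/n$, all three tests lose the parametric order when $\lambda=o(n)$. At $\lambda=n/\log n$ they lose at least a factor of order $\log n/\log\log n$, although Corollary 2 shows that no loss is necessary.

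### 4.3. *Numerical Comparison*

Table 1 evaluates the limits in Theorems 1–3. For $d=0$, the fourth column is the exact boundary of the $R_n$ test. For $d>0$, it is the separation that guarantees the published signal condition, and we make no claim that the nearest neighbour test fails below it.

Table 1: Separation in $R(P_e,Y)$, in units of $\kappa/(\lambda\log n)$, with $\beta=1$.

| $d$ | $a$ | Optimal | Observed rank correlation | Ratio |
|---|---|---|---|---|
| 0 | 0.25 | 1.07 | 1.33 | 1.25 |
| 0 | 0.50 | 1.14 | 2 | 1.75 |
| 0 | 0.75 | 1.23 | 4 | 3.25 |
| 1 | 0.25 | 1.14 | 4 | 3.5 |
| 5 | 0.10 | 1.18 | 10 | 8.5 |

These are first-order worst-case limits, and convergence to them may be slow. The results do not cover structural zeros, bounded depth, or the pooling of weak signals across a growing number of lineages.

## Appendix

### A.1. *Preliminaries*

Write $\sigma=\lambda^{-1/2}$ and $w(u)=u(1-su)$. The symbols $\mathbb P_u$ and $\mathbb E_u$ refer to $K\sim\mathrm{Bin}(N,su)$. Constants $c,C$ and remainder terms may depend on fixed parameters, but are uniform in $s$, $f$ and the law. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

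Fix a small $\eta\in(0,a/20)$ and choose $\ell=2^{-j_0}\in(\sigma n^\eta/2,\sigma n^\eta]$. A *block* is an interval $I\in\mathcal D_{j_0}$ contained in $[0,1]$. Its centre is $u_I$.

For $k<N$, let $\gamma_k$ be the law of $s^{-1}\mathrm{Beta}(k+1,N-k)$, and let $\gamma_N$ be the point mass at $1/s$. Then $\mathbb P_u(K\le k)=\gamma_k((u,1/s])$ for $u<1/s$. As a function of $u$, $(N+1)s\,\mathbb P_u(K=k)$ is the density of $\gamma_k$ at depth $N+1$. Bernstein's inequality for the binomial law gives, for $u\le1$ and $k\le2\lambda$,
$$
\mathbb P_u(|\hat U-u|>z)+\gamma_k\{u':|u'-k/\lambda|>z\}\le Ce^{-c\lambda\min(z,z^2)}.\tag{A1}
$$

**Lemma A1.** *If $u_0=k/\lambda<1$ and $\omega^2=O(\lambda\log n)$, then $|\int e^{i\omega u}d\gamma_k(u)|\le C\exp\{-\omega^2w(u_0)/(2\lambda)\}$.*

*Proof.* In the variable $p=su$, the integrand is a multiple of the entire function $e^{i\omega p/s}p^k(1-p)^{N-k-1}$. Deform $[0,1]$ to the curve $p+i(\omega/\lambda)p(1-p)$. The modulus of the integrand is multiplied by at most the exponential of
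$$
-\frac{\omega^2}{\lambda}w(u)+\frac{\omega^2}{2\lambda^2}\{k(1-p)^2+(N-k)p^2\}
=\frac{\omega^2}{2\lambda}\{w(u_0)-2w(u)+s(u-u_0)^2\}.
$$
On $[0,1/s]$ we have $|w'|\le1$ and $s|u-u_0|\le1$. The last expression is therefore at most $\omega^2\{-w(u_0)+3|u-u_0|\}/(2\lambda)$. Arc length changes by a bounded factor, and (A1) shows that $\exp\{3\omega^2|u-u_0|/(2\lambda)\}$ has bounded $\gamma_k$-integral. ∎

The first inequality below is Hörmander's (1954) form of Bohr's inequality. Integral versions go back to Taikov (1967) and Babenko (1982). We include a proof for completeness.

**Lemma A2.** *Let $g$ have period $\ell$, with $-A\le g\le B$ for some $A,B>0$. Suppose that its Fourier coefficients $\hat g_r$ vanish for $|r|<M$. Its mean-zero primitive $G$ satisfies*
$$
\|G\|_\infty\le\frac12\frac{AB}{A+B}\frac\ell M,\qquad \frac1\ell\int_0^\ell G^2\le\frac1{12}\Big(\frac{AB}{A+B}\frac\ell M\Big)^2 .
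$$

*Proof.* Let $g_0$ have period $\ell/M$, equal $-A$ on the initial fraction $B/(A+B)$ of each period, and equal $B$ elsewhere. Its mean-zero primitive $G_0$ attains both bounds and is maximal at zero.

Subtract from $u/\ell-1/2$ the trigonometric polynomial of degree below $M$ that interpolates it at the $2M-1$ jumps of $g_0$ in $(0,\ell)$. Call the difference $\varphi$. Its derivative is a nonzero trigonometric polynomial with at most $2M-2$ zeros, so $\varphi$ changes sign exactly at these jumps. Since $\int g_0\varphi=G_0(0)>0$, it has the sign of $g_0$. Hence $G(0)=\int g\varphi\le G_0(0)$. Translation and a change of sign give the first bound.

For the second bound, the function $\Theta(z)=2\sum_{r\ge M}\hat g_rz^r$ maps the unit disc into the strip $-A<\mathrm{Re}\,z<B$. Let $\Sigma$ map the disc conformally onto this strip, with $\Sigma(0)=0$. Then $\mathrm{Re}\,\Sigma(z^M)$ is the Poisson integral of a translate of $g_0$. Schwarz's lemma gives $|\Sigma^{-1}\circ\Theta(z)|\le|z|^M$. By Littlewood's subordination principle, the mean of $|\Theta|^2$ on $|z|=\varrho$ is at most the mean of $|\Sigma|^2$ on $|z|=\varrho^M$. That is,
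$$
\sum_{r\ge1}|\hat g_r|^2\varrho^{2r}\le\sum_{r\ge1}|\hat g_{0,r}|^2\varrho^{2r}.
$$
Integration against $\varrho^{-1}\log(1/\varrho)\,d\varrho$ on $(0,1)$ replaces $\varrho^{2r}$ by $1/(4r^2)$. Parseval's identity then gives $\int G^2\le\int G_0^2$. ∎

### A.2. *Least Favourable Alternatives*

Let $L\to\infty$ with $L=O(\log n)$, and fix a small $\delta>0$. Choose a smooth function $0\le\chi\le1$, supported in $[\delta,1-\delta]$ and equal to one on $[2\delta,1-2\delta]$. Let $\mathcal K$ be the Fejér kernel of period one and fixed order $r_0$, and let $S$ be the mean-zero primitive of $\mathcal K-1$.

Divide $[0,1]^d$ into $m_0=\lceil\lambda^{1/(2\beta)}\rceil^d$ equal cubes. A tile $t=I\times\Omega$ is the product of a block and a cube. Retain the tiles for which $I\subset[\delta,1-\delta]$ and $f\ge2\delta$ on $t$. For these, let $\chi_t(u,x)$ be the product of $d+1$ copies of $\chi$ rescaled to $t$, and put
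$$
A_t=\inf_tf-\delta,\qquad h_t=2\pi\Big\{\frac{w(u_I)}{(1+\delta)\lambda L}\Big\}^{1/2},\qquad \Gamma_t(u,y,x)=A_th_t\chi_t(u,x)S(u/h_t+\theta_t-y).
$$
The phases $\theta_t\in[0,1]$ are arbitrary. Take $X$ and $Y$ independent and uniform, and set
$$
\mathbb P(U\le u\mid Y=y,X=x)=\int_0^uf(u'\mid x)\,du'+\sum_t\Gamma_t(u,y,x).\tag{A2}
$$

Let the subcompositions inside and outside $\tau(e)$ have any fixed law independent of $(U,Y,X)$. A Dirichlet composition has this form. Given $(K,Y,X)$, the law of the remaining counts is then the same for all phases and under the null law obtained by deleting every $\Gamma_t$. It suffices to consider $(K,Y,X)$.

Write $p_0(k\mid x)=\int f(u\mid x)\mathbb P_u(K=k)\,du$ and $q_t(k,y,x)=\int\partial_u\Gamma_t\,\mathbb P_u(K=k)\,du$. The conditional mass function of $K$ given $(Y,X)$ is $p_0+q$, where $q=\sum_tq_t$.

**Lemma A3.** *Given $\epsilon\in(0,1)$, one can choose $\delta$ and $r_0$ so that, for large $n$ and all phases, (A2) defines a law in $\mathcal M(f)$ with $\min(D,R,\tau^*)\ge(1-\epsilon)\kappa/(\lambda L)$. Uniformly in $(y,x)$, we have $|q_t|\le C\lambda^{-1}e^{-L/2}$ for $k/\lambda\in I$, the sum $\sum_{k/\lambda\notin I}|q_t|$ is negligible, and*
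$$
\sum_k|q|\le Ce^{-L/2},\qquad \sum_kq^2+\max_k\Big\{\sum_{k'\le k}q(k',y,x)\Big\}^2\le C\lambda^{-1}e^{-L}.\tag{A3}
$$

*Proof.* On a retained tile, the density in (A2) is
$$
f+A_t\chi_t(\mathcal K-1)+O(h_t/\ell)\ge A_t\chi_t\mathcal K\ge0,\tag{A4}
$$
where $\mathcal K$ is evaluated at $u/h_t+\theta_t-y$. Since $\int_0^1\Gamma_t\,dy=0$, the density of $U$ given $X$ is $f$. On the tile,
$$
\Delta(u,y\mid x)=A_th_t\chi_t(u,x)Z(u/h_t+\theta_t,y),\qquad Z(z,y)=\int_0^yS(z-y')\,dy'.
$$
Thus $\Delta=O(\sigma L^{-1/2})$, and its Lipschitz constant in $x$ is $O(\sigma L^{-1/2}\lambda^{1/(2\beta)})$. Its Hölder constant is consequently $O(L^{-1/2})$. As $C_0>C_1$, Assumption 3 holds.

As $r_0\to\infty$, $S$ converges in $L^1[0,1]$ to $1/2-z$. Hence $Z(\cdot,y)$ converges, uniformly in both arguments, to the mean-zero triangular wave with peak $y(1-y)/2$ at $z=y$. Since $\int_0^1y^2(1-y)^2dy=1/30$,
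$$
90\iint Z^2\,dz\,dy\to\tfrac14,\qquad 30\iint Z(z,y)^2\mathcal K(z-y)\,dz\,dy\to\tfrac14 .
$$
Restrict the integrals defining $R$ and $D$ to the sets where $\chi_t=1$, which contain a diverging number of periods. Use $f\ge A_t$ for $R$ and (A4) for $D$. For small $\delta$ and large $r_0$, both coefficients are at least $(1-\epsilon/2)\sum_t|t|A_t^3h_t^2/4$, where $|t|$ is the volume of the tile. The sum equals $\{\kappa+O(\delta)+o(1)\}/(\lambda L)$, which proves the separation.

The functions $\Gamma_t/h_t$ and $\partial_u\Gamma_t$ are sums of boundedly many terms $\varphi((u-u_I)/\ell)e^{2\pi iru/h_t}$ with bounded coefficients. Here $1\le|r|\le r_0$ and $\varphi$ is a fixed translate of $\chi$ or $\chi'$. The Fourier transform of $\varphi(\cdot/\ell)$ has bounded $L^1$ norm and negligible mass outside $[-1/\sigma,1/\sigma]$. Moreover, $1/\sigma=o(1/h_t)$. Lemma A1, at depths $N$ and $N+1$, therefore gives for $k/\lambda\in I$
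$$
\Big|\sum_{k'\le k}q_t\Big|=\Big|\int\Gamma_t\,d\gamma_k\Big|\le C\sigma e^{-L/2},\qquad |q_t|\le C\lambda^{-1}e^{-L/2}.
$$
The support of $\Gamma_t$ is at distance at least $\delta\ell$ from the ends of $I$, so the mass of $|q_t|$ outside $I$ is negligible by (A1). Together with $\sum_kq_t=0$, these bounds prove (A3). ∎

### A.3. *Proof of Theorem 1*

We use the mixture method of Ingster (1993). Take $L=(1+\epsilon)L^*$ in Lemma A3 and draw the phases independently and uniformly. Every alternative has separation at least $(1-2\epsilon)\rho^*$.

On a retained tile, $p_0(k\mid x)\asymp1/\lambda$ for $k/\lambda\in I$. Put $r_t=q_t1(k/\lambda\in I)/p_0$. These functions have disjoint supports, are $O(e^{-L/2})$, and integrate to zero in both $y$ and $\theta_t$. Thus $1+\sum_tr_t$ is a likelihood ratio relative to the null. Substituting it for the true likelihood ratio changes the law of the sample negligibly in total variation.

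For two independent draws of the phases, let $\zeta_t=\mathbb E_0(r_t^{\theta}r_t^{\theta'})$. The $\zeta_t$ are independent, have mean zero and are bounded in modulus by $Ce^{-L}\ell/m_0$. There are at most $m_0/\ell$ of them. By Hoeffding's lemma, the chi-squared divergence of the mixture from the null satisfies
$$
1+\chi^2=\mathbb E\Big(1+\sum_t\zeta_t\Big)^n\le\exp(Cn^2e^{-2L}\ell/m_0)\le\exp(Cn^\eta e^{-2\epsilon L^*}).
$$
Since $L^*\asymp\log n$, this tends to one for small $\eta$. The total variation distance therefore tends to zero. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

### A.4. *From Counts to True Abundances*

Let $L\asymp\log n$ and $\epsilon\in(0,1)$, and put
$$
h(u)=2\pi\Big\{\frac{w(u)}{(1-\epsilon)\lambda L}\Big\}^{1/2},\qquad \bar h=(\lambda\log n)^{-1/2}.
$$
A block is *interior* if it lies in $[\log^{-2}n,1-\log^{-2}n]$. Let $I^+$ be the union of $I$ and its two neighbours. Let $I^-$ consist of the points of $I$ at distance at least $\sigma n^{\eta/2}$ from its ends.

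Consider a function $g$ supported on $[0,1]$, with $|g|\le1+C_1$ and $\int g=0$. Define
$$
\Delta(u)=\int_0^ug,\qquad Q(k)=\int g(u)\mathbb P_u(K\le k)\,du=\int\Delta\,d\gamma_k,\qquad H(u)=\Delta(u)-\mathbb E_uQ(K).
$$
Since $\Delta$ is bounded and Lipschitz, (A1) gives
$$
\sup_{[0,1]}|H|\le C\sigma.\tag{A5}
$$
Call $I$ *quiet* if $\min_{c'}\sum_{k/\lambda\in I^+}\{Q(k)-c'\}^2\le\ell e^{-L}$.

**Lemma A4.** *Let $\eta$ be sufficiently small and let $I$ be a quiet interior block. Suppose that $-y\bar f\le g\le(1-y)\bar f$ on $I^+$, where $0\le y\le1$ and $0\le\bar f\le1+C_1$. Uniformly in these quantities,*
$$
\sup_{I^-}|H|\le\tfrac12y(1-y)\bar fh(u_I)+o(\bar h),\qquad \frac1\ell\int_{I^-}H^2\le\tfrac1{12}\{y(1-y)\bar fh(u_I)\}^2+o(\bar h^2).
$$

*Proof. Step 1: local Fourier coefficients.* Let $\phi$ be a Schwartz probability density whose Fourier transform $\hat\phi$ is supported in $[-1,1]$, and let $\phi_\sigma=\phi(\cdot/\sigma)/\sigma$. For $z\in I$ and $|\omega_0|\le2\pi/h(u_I)$, put $\varphi(u)=\phi_\sigma(u-z)e^{i\omega_0(u-z)}$. We show that
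$$
\Big|\int g\varphi\Big|\le n^{-3\eta}.\tag{A6}
$$
Use the Gaussian deconvolution kernel (Stefanski & Carroll, 1990)
$$
\Phi(u)=\frac1{2\pi}\int\hat\phi\{\sigma(\omega-\omega_0)\}\exp\{\sigma^2\omega^2w(u_I)/2+i\omega(u-z)\}\,d\omega .
$$
On the range of integration, $\sigma|\omega|\le n^{o(1)}$ and $\sigma^2\omega^2w(u_I)\le(1-\epsilon)L+O(L^{1/2})$. Repeated integration by parts gives, for each fixed $r$,
$$
|\Phi(u)|+\sigma|\Phi'(u)|\le n^{o(1)}\sigma^{-1}e^{(1-\epsilon)L/2}(1+|u-z|/\sigma)^{-r}.
$$
In particular, $\Phi(u)$ is negligible when $|u-z|\ge\ell/2$.

At the same frequencies,
$$
\log\mathbb E_ue^{i\omega(\hat U-u)}=-\sigma^2\omega^2w(u)/2+O(|\omega|^3/\lambda^2).
$$
Therefore $|\mathbb E_u\Phi(\hat U)-\varphi(u)|\le n^{o(1)}\ell/\sigma$ when $|u-z|\le\ell$. For the other $u\in[0,1]$, both terms are negligible by (A1) and the decay of $\Phi$ and $\varphi$. With $Q(-1)=0$, it follows that
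$$
\int g\varphi=\sum_k\Phi(k/\lambda)\{Q(k)-Q(k-1)\}+O(\sigma n^{3\eta}).
$$
Restrict the sum to $k/\lambda\in I^+$, subtract the minimizing constant from $Q$, and sum by parts. The omitted terms and the boundary terms are negligible. By quietness and the Cauchy–Schwarz inequality, the remainder is at most
$$
C(\lambda\ell\cdot\ell e^{-L})^{1/2}\|\Phi'\|_\infty/\lambda\le n^{\eta+o(1)}e^{-\epsilon L/2}.
$$
This proves (A6) for small $\eta$.

*Step 2: reduction to Lemma A2.* Put $\chi_I(u)=\int_I\phi_\sigma(u-z)\,dz$ and $\tilde g(u)=\sum_{j\in\mathbb Z}(\chi_Ig)(u+j\ell)$. The weights $\chi_I(u+j\ell)$ sum to one, and those outside $I^+$ have negligible sum. Thus, up to a negligible error, $\tilde g$ lies between $-y\bar f$ and $(1-y)\bar f$. It also differs negligibly from $g$ on $I'$, the set of points of $I$ at distance at least $\sigma n^{\eta/2}/2$ from the ends.

Let $M=\lceil\ell/h(u_I)\rceil\le n^{\eta+o(1)}$. By (A6), the Fourier coefficients of $\tilde g$ of order below $M$ have modulus at most $n^{-3\eta}$. Removing them changes $\tilde g$ by at most $n^{-2\eta+o(1)}$. Apply Lemma A2 to the resulting function, and call its mean-zero primitive $G$. This primitive satisfies both bounds claimed for $H$. Since $\ell n^{-2\eta+o(1)}=o(\bar h)$, we also have $\Delta=G+c'+o(\bar h)$ on $I'$ for a constant $c'$.

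*Step 3: identification of the constant.* By Lemma A2 again, $G$ has a periodic primitive of size $O\{h(u_I)^2\}$. For $k/\lambda\in I$, the density of $\gamma_k$ is unimodal, and Stirling's formula bounds it by $C\{\lambda/w(u_I)\}^{1/2}$. Integration by parts gives $\int G\,d\gamma_k=O\{h(u_I)L^{-1/2}\}=o(\bar h)$.

For $u\in I^-$, both $\hat U$ and a subsequent draw from $\gamma_K$ lie in $I'$ except with negligible probability. Hence $\mathbb E_uQ(K)=c'+o(\bar h)$, and $H=G+o(\bar h)$ on $I^-$. ∎

### A.5. *Proofs of Theorem 2 and Its Corollaries*

*Step 1: what the test detects.* Define the signed measure
$$
\nu_\Omega(I\times J)=\mathbb P(\hat U\in I,Y\in J\mid X\in\Omega)-\mathbb P(\hat U\in I\mid X\in\Omega)\mathbb P(Y\in J).
$$
Then $\vartheta_{jj'}=\mathbb EW_{jj'}=m\|\mathbb E\xi_1\|^2=m^{-1}\sum_{\Omega,I,J}\nu_\Omega(I\times J)^2$.

Since $p_0\le C/\lambda$, each event $\{X\in\Omega,\hat U\in I\}$ has probability at most $C2^{-j}/m$. The vector $\xi_i$ is supported on one pair $(\Omega,I)$ and has squared norm at most two. Hence
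$$
\operatorname{var}W_{jj'}\le\frac{4m^2}n\mathbb E\langle\xi_1,\mathbb E\xi_1\rangle^2+\frac{2m^2}{n(n-1)}\mathbb E\langle\xi_1,\xi_2\rangle^2\le C(v_j\vartheta_{jj'}+v_j^2).
$$
Under the null, every $\vartheta_{jj'}$ vanishes. Chebyshev's inequality and a union bound give size $O(\log^{-2}n)$. Chebyshev's inequality also gives power tending to one unless
$$
\vartheta_{jj'}\le2v_j\log^2n\quad\text{for all }j,j'.\tag{A7}
$$
It remains to show that (A7) implies $\psi\le\{1+o(1)\}\rho^*$.

*Step 2: oscillations.* Let $O_\Omega(I)$ be the supremum of $|\nu_\Omega(I'\times[0,y])|$ over intervals $I'\subset I$ and over $y$. On the lattice of values of $\hat U$, each $I'$ is a disjoint union of $O(\log n)$ dyadic subintervals of $I$ at the tested levels. Likewise, $[0,y]$ is a disjoint union of $O(\log n)$ dyadic intervals and a part $J'$ of one finest interval $J$. For any $I''$,
$$
|\nu_\Omega(I''\times J')|\le|\nu_\Omega(I''\times J)|+\mathbb P(\hat U\in I''\mid X\in\Omega)\mathbb P(Y\in J),
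$$
and $\mathbb P(Y\in J)\le1/n$. The Cauchy–Schwarz inequality and (A7) therefore give
$$
\mathcal E_j:=\frac1m\sum_\Omega\sum_{I\in\mathcal D_j}O_\Omega(I)^2\le C\log^2n\sum_{i\ge j}\sum_{j'}\vartheta_{ij'}+\frac{C2^{-j}}{n^2}\le Cv_j\log^6n.\tag{A8}
$$
For the split-sample version in §3.4, condition on the first subsample. The preimages of the dyadic intervals form nested interval partitions. With probability tending to one, their finest cells have probability at most $n^{-1}\log^2n$, which leaves the last bound in (A8) unchanged.

*Step 3: the hidden part.* Let $\Delta_\Omega$ be the average of $\Delta(\cdot,\cdot\mid x)$ over $x\in\Omega$. Assumption 3 gives $|\Delta-\Delta_\Omega|\le2C_0\sigma/\log n=o(\bar h)$ on $\Omega$.

Apply §A.4 with $L=(1-\epsilon)L^*$ and $g=\partial_u\Delta_\Omega(\cdot,y)$, writing $Q_\Omega(k,y)$ and $H_\Omega(u,y)$ for the resulting functions. Then $Q_\Omega(k,y)=\nu_\Omega([0,k/\lambda]\times[0,y])$. The function $g$ is the density of $U$ given $X\in\Omega$, multiplied by $\mathbb P(Y\le y\mid U=u,X\in\Omega)-y$. Its range is therefore as required in Lemma A4, with $\bar f=\sup_{I^+\times\Omega}f$.

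An interior block $I$ is quiet for all $y$ if $O_\Omega^2\le e^{-L}/(36\lambda)$ on each of the three blocks in $I^+$. By (A8), the tiles $I\times\Omega$ that violate this condition have total volume at most
$$
C\ell\lambda e^L\mathcal E_{j_0}\le n^{3\eta/2+o(1)}e^{L-L^*}.
$$
This is polynomially small for small $\eta$. Adding the non-interior blocks and the margins $I\setminus I^-$ gives an exceptional set of volume $O(\log^{-2}n)$. By (A5), this set contributes $O(\sigma^2\log^{-2}n)=o(\bar h^2)$ to the second moments below.

Let $\Omega$ now denote the cube containing $X$. Lemma A4 gives
$$
\begin{aligned}
90\,\mathbb E\int_0^1H_\Omega(U,y)^2dy&\le\tfrac14\mathbb E\{f(U\mid X)^2h(U)^2\}+o(\bar h^2),\\
30\,\mathbb EH_\Omega(U,Y)^2&\le\tfrac{30}4\mathbb E\{Y^2(1-Y)^2f(U\mid X)^2h(U)^2\}+o(\bar h^2).
\end{aligned}\tag{A9}
$$
The leading term in the first line equals $\kappa/\{(1-\epsilon)\lambda L\}=\rho^*/(1-\epsilon)^2$.

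Put $\bar Q^2=m^{-1}\sum_\Omega\sup_{k,y}Q_\Omega(k,y)^2$, and suppose that $\bar Q\to0$. Then $\mathbb E\sup_{u,y}|\Delta(u,y\mid X)|\le\bar Q+C\sigma\to0$. Hoeffding's identity states that $\operatorname{cov}\{A(U),B(Y)\mid X\}=\iint\Delta\,dA\,dB$. Applying it to the Lipschitz functions $A=f^2w$ and $B=y^2(1-y)^2$ shows that the two right-hand sides in (A9) differ by $o(\bar h^2)$.

Minkowski's inequality now yields, for $D$ and $R$ and hence for $\tau^*$,
$$
\psi^{1/2}\le C\bar Q+\{1+o(1)\}\frac{(\rho^*)^{1/2}}{1-\epsilon}.\tag{A10}
$$
This argument has used only (A7), $L^*\asymp\log n$ and $\bar Q\to0$.

Finally, $\mathbb P(\hat U\ge2\mid X)$ is negligible, so (A8) at $j=0$ gives $\bar Q^2\le\lambda^{d/(4\beta)}n^{-1+o(1)}$. This is $o(\bar h^2)$ when $a<4\beta/(4\beta+d)$. Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

*Proof of Corollary 1.* Each subsample has size $n^{1-o(1)}$, which changes every $\rho_e^*$ by a factor $1+o(1)$. Theorem 2, applied along subsequences, bounds the error probability on one subsample by some $\varepsilon_n\to0$, uniformly over the edges concerned. With $r=\lceil\log(n|E'|)\rceil$, the majority errs with probability at most $(4\varepsilon_n)^{r/2}\le(n|E'|)^{-1}$ for large $n$. A union bound completes the proof. ∎

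*Proof of Corollary 2.* If $\lambda=o(n/\log n)$, then $\rho^*\gg1/n$ and Theorem 1 applies. If $\lambda\gtrsim n/\log n$, then $\rho^*=O(1/n)$. In this case choose $t_n\to0$ with $n^{-1/2}\ll t_n\ll\rho_n^{1/2}$. Reject if the multiscale test rejects or if
$$
\sup_{k,y}\Big|n^{-1}\sum_i1(K_i\le k)\{1(Y_i\le y)-y\}\Big|>t_n .
$$
By the Vapnik–Chervonenkis maximal inequality, this supremum is $\bar Q+O_p(n^{-1/2})$ uniformly. The size therefore vanishes. The power tends to one unless (A7) holds and $\bar Q\le2t_n$, in which case (A10) gives $\psi=o(\rho_n)$. ∎

### A.6. *Proof of Theorem 3*

Define $Q(k,y\mid x)$ and $H(u,y\mid x)$ as in §A.4 from $g=\partial_u\Delta(\cdot,y\mid x)$. Then $R(\hat P_e,Y)=90\,\mathbb E\int Q(K,y\mid X)^2dy$.

For the lower bound, take $L=(1+\epsilon)(b-a)\log n$ in Lemma A3. By (A3), $R(\hat P_e,Y)\le C\lambda^{-1}e^{-L}=o(n^{-b})$, while $R(P_e,Y)\ge(1-\epsilon)\kappa/(\lambda L)$.

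For the upper bound, suppose that $R(\hat P_e,Y)\le n^{-b}$ and take $L=(1-\epsilon)(b-a)\log n$. The event $f(U\mid X)\le\log^{-2}n$ has probability at most $\log^{-2}n$. If an interior block contains a point where $f(\cdot\mid x)$ exceeds this value, then $p_0(k\mid x)\ge c/(\lambda\log^2n)$ for all $k/\lambda\in I^+$. By Markov's inequality, the triples $(u,y,x)$ for which $u$ lies in such a block and the block is not quiet have volume at most $C\lambda e^Ln^{-b}\log^2n$. This is polynomially small.

As in (A9), Lemma A4 and (A5) now give
$$
90\,\mathbb E\int H(U,y\mid X)^2dy\le\frac{\kappa+o(1)}{(1-\epsilon)\lambda L}.
$$
By Jensen's inequality, the corresponding second moment of $\Delta-H$ is at most $R(\hat P_e,Y)=o(\bar h^2)$. Apply Minkowski's inequality, and let $\epsilon\downarrow0$ in both bounds. ∎

### A.7. *Proof of Theorem 4*

*Part (i).* Take $L=(1+\epsilon)\log(n/\lambda)$ in Lemma A3, with any phases. The separation is at least $(1-2\epsilon)\rho^\circ$, and $\mu^2:=\lambda^{-1}e^{-L}=o(1/n)$. We first show that each of the three kernels has mean $O(\mu^2)$, and has conditional mean $O(\mu)$ given any one observation.

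For $D_n$ and $R_n$, condition on observation 5 and, where present, observation 6. The unsymmetrized kernel is then a product of two independent bounded factors, involving the pairs $(1,2)$ and $(3,4)$. Each has mean $2Q$ at the conditioned coordinates, and $\|Q\|_\infty\le C\mu$ by (A3). Both claims follow.

For $\tau_n^*$, condition on the outcomes. The counts are then independent with mass functions $p_0+q_i$, where each $q_i$ sums to zero and satisfies (A3). The function $g_\tau$ changes sign on exchanging arguments 1 and 2, or arguments 3 and 4. It also has bounded variation in each argument. Averaging over either pair therefore gives $O(\mu)$, which proves the claim about conditional means.

For the mean, expand the product of the four mass functions. There are three kinds of term.

(a) If $p_0$ occupies both positions of one pair, the term vanishes by antisymmetry.

(b) Suppose that at least three factors are among the $q_i$. For signed mass functions $m_i$, write $M_i(k)=\sum_{k'\le k}m_i(k')$ and $\bar M_i(k)=\sum_{k'>k}m_i(k')$. The indicator $1(k_1,k_3<k_2,k_4)$ contributes
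$$
\sum_k\{m_1(k)M_3(k)+M_1(k-1)m_3(k)\}\bar M_2(k)\bar M_4(k).
$$
Each product contains at least two partial sums of size $O(\mu)$, so the contribution is $O(\mu^2)$. The other three indicators are handled identically.

(c) Up to sign, each remaining term is $\sum_{k,k'}g_2(k,k')q_i(k)q_j(k')$. Here $g_2(k,k')=\mathbb Eg_\tau(k,K_2,k',K_4)$, with $K_2,K_4$ independent draws from $p_0$. This function is symmetric, and for $k<k'$ it equals
$$
\mathbb P(K_2>k')^2+\mathbb P(K_2<k)^2-\mathbb P(K_4<K_2)+\mathbb P(K_4<K_2\le k)+\mathbb P(k'\le K_4<K_2).
$$
Thus $g_2=A(k\wedge k')+B(k\vee k')+O(1)1(k=k')$, where $A$ and $B$ have bounded variation. Expanding $A$ and $B$ in their increments bounds the first two contributions by $C\mu^2$. The diagonal contributes at most $C\sum_k|q_iq_j|\le C\mu^2$.

This proves both claims for all three kernels. By (A3), we can couple $Y$ with a uniform variable $Y^\circ$ that is independent of $K$ and satisfies $\mathbb P(Y\ne Y^\circ)\to0$. Let $K^\circ$ be $K$ plus an independent uniform variable on $(0,1)$. Any two counts are tied with probability $O(1/\lambda)$.

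Consider the difference between the kernel at $(K_i,Y_i)$ and the kernel at $(K_i^\circ,Y_i^\circ)$. It has mean $o(1/n)$, first projection $o(n^{-1/2})$ and second moment $o(1)$. Hoeffding's variance formula gives
$$
n\{\psi_n(K,Y)-\psi_n(K^\circ,Y^\circ)\}\to0\quad\text{in }L^2.\tag{A11}
$$
For independent continuous variables, each $n\psi_n$ converges in law to a positive multiple of $\sum_{i,j\ge1}(ij)^{-2}(G_{ij}^2-1)$, with independent standard normal $G_{ij}$ (Hoeffding, 1948; Blum et al., 1961; Nandy et al., 2016; Drton et al., 2020). This limit law is continuous.

After a random permutation, the outcome ranks are uniform and independent of the data. The argument for (A11) then applies with $q=0$, and the statistic with ties broken is independent of the data. Hence the permutation distribution of $n\psi_n$ converges in probability to the same limit. The permutation $P$-value is asymptotically uniform. Replacing $\epsilon$ by $\epsilon/2$ proves (i).

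*Part (ii).* Apply Theorem 3 with $b<1$ sufficiently close to one. The assumed separation implies $R(\hat P_e,Y)>n^{-b}$ for large $n$. By the product form used above, the conditional mean of the unsymmetrized kernel given one observation is bounded in modulus by a constant times the conditional mean of $|Q(K_5,Y_6)|$. Hence
$$
\operatorname{var}R_n\le C\{R(\hat P_e,Y)/n+n^{-2}\},
$$
and $nR_n\to\infty$ in probability, uniformly. A permuted statistic has mean zero and variance $O(n^{-2})$. The permutation $P$-value therefore tends to zero uniformly. ∎
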